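\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,natbib}
\usepackage[margin=0.95in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ProS}{\mathsf{ProS}}
\newcommand{\Top}{\mathsf{top}}
\newcommand{\Next}{\mathsf{Next}}

\title{The Guaranteed Probability of Stability in School Choice\\ with Two Shared Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider school choice in which each student combines two features of colleges with uncertain weights. We ask how likely the best matching is to be stable if the students agree about the features themselves. Suppose there are $n$ students and $O(n)$ seats. Without any agreement, the worst-case probability is $n^{-(1+o(1))n}$. If the feature values are public and the weights have log-concave densities, we show that it is $n^{-(1/3+o(1))n}$. If all students see the colleges in the same order along a trade-off frontier, it is $(\log n)^{-(1+o(1))n}$ for arbitrary weight distributions. Both values are attained, whatever the colleges' preferences, by deferred acceptance (DA) with common bonuses for some colleges, under which no misreport yields a certain improvement. The first algorithm is deterministic, and the second is randomized and succeeds with high probability. For public features with arbitrary distributions, we place the exponent between $1/3$ and $1/2$.
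\end{abstract}

\section{Introduction}
Stability has been the central requirement in school choice since the work of \citet{gs}. When students are unsure of their own preferences, it can only be achieved with some probability. \citet{zy} recently modeled this situation through features: a student knows how good each college is in each respect, but the weights she will put on these respects are random. They proposed a version of DA, called HERF, under which no student can obtain a certainly better college by misreporting. With $n$ students and $n$ colleges, its output has probability of stability ($\ProS$) at least $(1/n)^n$, and this analysis is tight even for two features.

A factor of $1/n$ per student is what one gets by guessing her favorite college, and the guarantee makes no use of the features. In practice, however, many features are matters of record. Students read the same research rankings and the same employment statistics, and they differ mainly in how much they expect to care about them. This leads to our question: \emph{if students agree about the features, how large a probability of stability can be guaranteed, and can it be reached without giving up incentive compatibility?}

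We study the question for two features and $O(n)$ seats. Having few features is of little help by itself, since there are markets in which no matching does better than $O(\log n/n)$ per student. Agreement changes the answer. When the feature values are public and the weight distributions are regular, which includes all log-concave densities, the right factor per student is $n^{-1/3+o(1)}$. When the colleges lie in a common order on a frontier, so that each is the best for some weights, it is $(\log n)^{-1+o(1)}$, with no assumption on the distributions. In both cases the upper bound applies to all matchings, while the lower bound is attained by an efficient algorithm with the same incentive property as HERF. Table~\ref{tab:results} lists the results, including one case in which a gap remains.

Our algorithms rest on the observation that rejections are useful. A college that has rejected a student cannot block with her. Hence, once she has been rejected by a group of similar colleges, her next choice is right for a wide range of weights. We create such rejections by giving a few colleges a bonus that draws many students to them. For public features, we find these colleges as minimum cuts and bound their number by a crossing argument from discrete geometry.

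Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} proves the negative results. Sections~\ref{sec:methods} and~\ref{sec:prop} describe and analyze the algorithms, Section~\ref{sec:add} strengthens their incentive property, and Section~\ref{sec:conc} lists open problems.

\begin{table}[t]
\caption{Results for two features, $n$ students and $O(n)$ seats. All algorithms are IC-C. The randomized guarantees hold with probability $1-o(1)$. ``Regular'' means $\beta$-regular for a fixed $\beta>0$, and $C$ denotes a constant.}\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Features} & \textbf{Weights} & \textbf{$\ProS$ achieved in every market} & \textbf{Best $\ProS$ in some market}\\
\midrule
Unrestricted & any & $(Cn)^{-n}$, HERF \citep{zy} & $\le(C\log n/n)^n$\\
Public & regular & $(Cn^{1/3}\log^2 n)^{-n}$, deterministic & $\le(11/n^{1/3})^n$\\
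Public & any & $n^{-(1/2+o(1))n}$, randomized & $\le(11/n^{1/3})^n$\\
Common frontier & any & $(\log n)^{-(1+o(1))n}$, randomized & $\le(C/\log n)^n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
The closest work is that of \citet{zy}, from which we take the model, the incentive notions and the generalized DA framework. Our proposing rule is a weighted form of their HERF rule. The probability of stability was studied earlier by \citet{aziz20,aziz22}, mainly from the viewpoint of computational complexity. Preferences obtained by weighting public attributes appear in the $k$-attribute model of \citet{bgr}. In such a model, \citet{rrk} compute how far the weights can move before a given matching becomes unstable, as well as the volume of the set of weights for which it is stable. We ask instead how large the probability of this set can always be made. To our knowledge, no improvement on the factor of order $1/n$ per student was known for the classes of markets considered here.

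\subsection{Relationships to Existing Techniques}
Our proofs use the following ideas from other areas.
\begin{itemize}
\item The crossing count in Lemma~\ref{lem:cuts} adapts the argument by which \citet{dey} bounded the number of planar $k$-sets: crossings of convex chains are charged to common tangents. We combine it with max-flow min-cut duality to select colleges. The cube-root example in Theorem~\ref{thm:grid} was suggested by the mass-splitting process of \citet{overhang}.
\item The light intervals of Section~\ref{sec:methods} follow the heavy--light decomposition of \citet{st}. Using one lottery to align the choices of many agents is in the spirit of min-wise hashing~\citep{broder}.
\item The counting of occupied runs in Theorem~\ref{thm:frontier} is familiar from linear probing~\citep{knuth}, and Proposition~\ref{prop:trim} is a median argument in the tradition of \citet{black}.
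\end{itemize}

\section{The Model}\label{sec:model}
We use the model of \citet{zy} with two features. A market consists of:
\begin{itemize}
\item a set $N$ of $n$ students and a set $M$ of $m\ge2$ colleges;
\item a capacity $x_c\ge1$ and a strict preference over the students for each college $c$;
\item utilities $u_s^{f_1},u_s^{f_2}:M\to[0,1]$ for each student $s$;
\item independent weights $w_s\in[0,1]$ with distributions $\mu_s$.
\end{itemize}
At weight $w$, student $s$ values college $c$ at $v_s(c,w)=w\,u_s^{f_1}(c)+(1-w)\,u_s^{f_2}(c)$, and she prefers any college to being unmatched. A pair $(s,c)$ blocks a matching $\pi$ if $s$ strictly prefers $c$ to $\pi(s)$, and $c$ has a free seat or prefers $s$ to one of its students. The probability that no pair blocks is $\ProS(\pi)$.

Let $S=\sum_c x_c$ and $\rho=\max\{1,S/n\}$. A market is \emph{balanced} if $m=n$ and all capacities are one. We write $\log$ for the binary logarithm. For running times, we assume rational utilities and an oracle for the $\mu_s$-probability of an interval.

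We say that $c$ \emph{beats} $c'$ at $w$ if it has the larger value, with ties broken by a fixed order of $M$. For nonempty $A\subseteq M$, let $\Top_s(A,w)$ be the member of $A$ that beats all the others. The \emph{cell} of $c$ in $A$ is $\{w\in[0,1]:\Top_s(A,w)=c\}$, and $p_s(c\mid A)$ denotes its probability. Since values are linear in $w$, the set on which $c$ beats $c'$ is an initial or final segment of $[0,1]$. Hence every cell is an interval. We call $A$ a \emph{chain} for $s$ if all its cells are nonempty, and we list a chain in the left-to-right order of its cells.

\begin{definition}
A market has \textbf{public features} if all students have the same two utility functions, and these are known to the designer. It has a \textbf{common frontier} if $M$ is a chain for every student, in the same order $c_1,\dots,c_m$, and this order is known to the designer.
\end{definition}

Neither condition implies the other. Public features allow dominated colleges, while a common frontier allows the numerical utilities to differ between students.

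\begin{definition}
A distribution $\mu$ is \textbf{$\beta$-regular} if there is a closed interval $I\subseteq[0,1]$, possibly a single point, such that $\mu\ge\beta\cdot\mathsf{Unif}(I)$ as measures.
\end{definition}

\noindent\textbf{Remark.} The interval may differ between students and is not known in advance. Every log-concave density $f$, such as a uniform or truncated normal one, is $1/4$-regular. Indeed, let $f^*$ be its maximum and let $a$ be the length of $\{f\ge f^*/e\}$. By concavity of $\ln f$, the set $\{f\ge f^*e^{-t}\}$ has length at most $a\max\{1,t\}$. Thus $1\le f^*a\int_0^\infty e^{-t}\max\{1,t\}\,dt=f^*a(1+1/e)$, and we can take $\beta=f^*a/e\ge1/(e+1)$.

\medskip
\noindent\textbf{Incentive Compatibility.} An algorithm is \emph{IC-C} if no student can misreport and obtain a college that she prefers to her truthful assignment with probability one. It is \emph{IC-R} if this probability never exceeds $1/2$. For a randomized algorithm, we require the property for every outcome of its lottery. The public utilities and the order of the frontier are data of the designer, which reports do not change.

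\section{Impossibilities}\label{sec:imp}
The three theorems in this section bound the $\ProS$ of every matching, so they hold regardless of incentives and computation. We begin with a formula and a construction that will be used repeatedly.

\begin{lemma}\label{lem:sd}
Consider a balanced market in which all colleges rank the students as $s_1\succ\dots\succ s_n$ and ties have probability zero. If $\ProS(\pi)>0$, then $\pi$ matches everyone and
\[
\ProS(\pi)=\prod_{i=1}^n p_{s_i}(\pi(s_i)\mid A_i),\qquad A_i=M\setminus\{\pi(s_1),\dots,\pi(s_{i-1})\}.
\]
\end{lemma}
\begin{proof}
An unmatched student would block with an empty college. The colleges willing to block with $s_i$ are exactly those in $A_i\setminus\{\pi(s_i)\}$, and the weights are independent.
\end{proof}

In the \emph{line market}, there are $m$ colleges, and $c_j$ has utilities $1-(1-t_j)^2$ and $1-t_j^2$, where $t_j=(j-\frac12)/m$. Its value is $1-w+w^2-(t_j-w)^2$, so a student prefers colleges whose position $t_j$ is closer to her weight. This market has both public features and a common frontier.

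Our first result shows that two features give almost no advantage when students disagree about them.

\begin{theorem}\label{thm:private}
For every $n\ge2$, there is a balanced market with uniform weights in which every matching has $\ProS\le(5e^2\lceil\ln n\rceil/n)^n$.
\end{theorem}
\begin{proof}
Use the college preferences of Lemma~\ref{lem:sd}. Give each student the utilities of the line market, with the colleges assigned to the positions by her own independent uniformly random permutation. Fix a perfect matching $\pi$ and a student $s_i$, and put $a=|A_i|$. Let $G_1$ and $G_2$ be the lengths of the runs of colleges outside $A_i$ immediately to the left and right of $\pi(s_i)$ in her arrangement. Her factor in Lemma~\ref{lem:sd} is at most $(G_1+G_2+1)/n$.

Let $t=\lceil\ln n\rceil$. For $a\ge2$ and integers $g\ge1$, we have $\Pr[G_j\ge g]\le(1-\frac{a-1}{n-1})^g\le e^{-ga/(2n)}$, so $\mathbb E[G_j^t]\le t!\,(2n/a)^t$. By Minkowski's inequality, her factor has $L^t$-norm at most $4t/a+1/n\le5t/a$. The bound $5t/a$ is trivial for $a=1$. By independence,
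\[
\mathbb E\sum_\pi\ProS(\pi)^t\le n!\left(\frac{(5t)^n}{n!}\right)^t .
\]
Choose permutations for which the sum is at most its expectation. The result follows from $(n!)^{1/t}\le e^n$ and $n!\ge(n/e)^n$.
\end{proof}

Next, we bound what the two forms of agreement can offer.

\begin{theorem}\label{thm:grid}
For every $n\ge2$, there is a balanced market with public features and uniform weights in which every matching has $\ProS\le(11/n^{1/3})^n$.
\end{theorem}
\begin{proof}
Let $k=\lceil n^{1/3}\rceil$. Choose $n$ distinct pairs $(\sigma,b)$ with $\sigma\in\{0,\dots,k-1\}$ and $b\in\{0,\frac1k,\dots,\frac{k^2-1}{k}\}$. The corresponding college has utilities $(\sigma+b)/(2k)$ and $b/(2k)$. After scaling by $2k$, its value is $b+\sigma w\in[0,2k]$. Use the college preferences of Lemma~\ref{lem:sd}, and let $q_i$ be the length of the cell of $\pi(s_i)$ in $A_i$.

Suppose $w$ lies in this cell at distance at least $1/k$ from both ends. Then the scaled value of $\pi(s_i)$ at $w$ exceeds that of any other member of $A_i$ by at least $1/k$. For equal slopes, this follows from the spacing of the intercepts. For different slopes, the difference is nonnegative on the cell and has slope at least one in absolute value.

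Hence, for $i<n$, deleting $\pi(s_i)$ from $A_i$ lowers the integral over $[0,1]$ of the maximum scaled value by at least $(q_i-2/k)/k$. The total decrease is at most $2k$, so
\[
\sum_{i=1}^nq_i\le2k^2+\frac{2n}{k}+1\le11n^{2/3}.
\]
The inequality of arithmetic and geometric means completes the proof.
\end{proof}

\begin{theorem}\label{thm:frontier}
There is a constant $C$ such that, for every $n\ge4$, there is a balanced line market, with each weight uniform on an interval, in which every matching has $\ProS\le(C/\log n)^n$.
\end{theorem}
\begin{proof}
Rescale the weights to $[0,n]$, so that adjacent colleges are at distance one. Let $L=\lfloor\frac12\log n\rfloor$, and let $n'$ be the largest multiple of $L2^L$ not exceeding $n$. For $i=1,\dots,L$, cut $[0,n']$ into segments of length $L2^i$, and for each segment create $2^i$ students with weights uniform on it. These $n'/L$ students form \emph{phase $i$}. All colleges have the same preference, with earlier phases first. The other $n-n'$ students come last and have uniform weights.

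Fix $\pi$ with $\ProS(\pi)>0$, together with weights in the students' segments for which it is stable. Consider a student of phase $i<L$ and a maximal run of $g$ consecutive colleges taken by students ahead of her. Each of these $g$ students is at least as close to her college as to the free colleges bordering the run. Their weights therefore lie in one interval of length at most $g+1$. Such an interval meets at most $(g+1)/(L2^j)+2$ segments of phase $j$, so
\[
g\le\sum_{j=1}^i\left(\frac{g+1}{L}+2^{j+1}\right)=\frac{i(g+1)}{L}+2^{i+2}-4 .
\]
Thus $g+1\le D:=L2^{i+2}/(L-i)$. The cell of any free college extends at most $D$ to each side of it, and the student's factor in Lemma~\ref{lem:sd} is at most $2D/(L2^i)=8/(L-i)$. For every $i\le L$, the factor is therefore at most $16/(L-i+1)$. Hence
\[
\ProS(\pi)\le(16^L/L!)^{n'/L}\le(16e/L)^{n'} .
\]
Since $n-n'\le\sqrt n\log n$, we have $L^{n-n'}=e^{O(n)}$, and the result follows.
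\end{proof}

Finally, we consider the generalized DA (GDA) of \citet{zy}. There, a function $\Next$ selects each proposal from the student's identity, her report and the set of colleges that have rejected her. If the distributions are unrestricted, no deterministic choice of this function improves on HERF, even on the line.

\begin{proposition}\label{prop:det}
For every deterministic $\Next$, every $n\ge2$ and every $\epsilon>0$, there is a balanced line market in which both the $\ProS$ of GDA and its ratio to the optimum are at most $n^{-n}+\epsilon$.
\end{proposition}
\begin{proof}
Identify a probability vector $p$ on $M$ with the corresponding mixture of the uniform distributions on the $n$ cells. Let $f_s(p)$ be the first proposal of $s$. If $p(f_s(p))=0$ for some $s$ and $p$, let every college rank $s$ first. She keeps $f_s(p)$, and the output has $\ProS=0$.

Otherwise every $f_s$ is onto, and we put $y_s(c)=\inf\{p(c):f_s(p)=c\}$. We claim that $\sum_cy_s(c)\le1$. If not, let $p$ be proportional to $y_s$ and let $c=f_s(p)$. Then $0<p(c)<y_s(c)$, a contradiction. It follows that $\prod_s\prod_cy_s(c)\le n^{-n^2}$. The $n$ cyclic shifts partition $N\times M$ into perfect matchings, so one of them, say $\pi$, has $\prod_sy_s(\pi(s))\le n^{-n}$.

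Choose vectors $p_s$ with $f_s(p_s)=\pi(s)$ and $\prod_sp_s(\pi(s))\le n^{-n}+\epsilon$. Let $\pi(s_i)$ rank $s_i$ last and $s_{i+1}$ first, with indices modulo $n$. GDA returns $\pi$, whose $\ProS$ is this product. Giving each college its first choice has $\ProS=1$.
\end{proof}

\section{Methods}\label{sec:methods}
By Proposition~\ref{prop:det}, a better $\Next$ function must rely on a property of the distributions or on randomization. We give one method of each kind. They share the following algorithm and differ in their bonuses.

\begin{framed}
\noindent\textbf{Higher Boosted Probability First (HBPF)}

\noindent\textsc{Input:} a market, and bonuses $\varphi:M\to[1,\infty)$ fixed without using the reports.
\begin{enumerate}
\item For each student $s$, start with $A=M$ and an empty list. While $A\neq\emptyset$, move a college in
\[
\arg\max_{c\in A}\ \varphi(c)\,p_s(c\mid A)
\]
from $A$ to the end of her list, breaking ties in a fixed way.
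\item Run student-proposing DA on these lists.
\end{enumerate}
\noindent\textsc{Output:} the resulting matching.
\end{framed}

This is a GDA, and for $\varphi\equiv1$ it is HERF up to the treatment of ties. The next example, modeled on the tight instance of \citet{zy}, shows the effect of a single bonus.

\begin{example}
In the balanced line market, let the weight of $s_i$ be uniform on $[0,1]$ with probability $1-\epsilon$, and uniform on the cell of $c_i$ otherwise, where $0<\epsilon<1/(n+1)$. Let $c_i$ rank $s_i$ last. HERF matches $s_i$ to $c_i$, so its $\ProS$ tends to $n^{-n}$ as $\epsilon\to0$. Now raise $\varphi(c_1)$ to $2$. Everyone proposes to $c_1$ first. After rejections by $c_1,\dots,c_{j-1}$, the cell of $c_j$ has length $j/n$, and it is chosen next. The student who ends at $c_j$ is thus in no block with probability at least $(1-\epsilon)j/n$, and $\ProS\ge(1-\epsilon)^ne^{-n}$.
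\end{example}

\noindent\textbf{Cut Bonuses.} This method is deterministic and applies to public features. Let
\[
r=\lceil4\rho S^{1/3}\log^2m\rceil .
\]
For a closed interval $I$ of positive length, let $w_0<\dots<w_r$ divide $I$ into $r$ equal steps. Form a network with a node $(c,j)$ of capacity $x_c$ for each $c\in M$ and each layer $0\le j\le r$. There is an arc from $(c,j-1)$ to $(c',j)$ if $c$ beats $c'$ at $w_{j-1}$ and $c'$ beats $c$ at $w_j$. A \emph{route} of $I$ is a path from layer $0$ to layer $r$. It describes a set of colleges whose best member changes at every step, which is the situation we want students to avoid. Let $\nu(I)$ be the least total capacity of a set of nodes meeting all routes, and let $Z_I$ be the set of colleges that appear in one such minimum cut.

Let $T$ be the set of weights at which two colleges with nonparallel value functions tie, and let $\tau(I)$ count the points of $T$ in the interior of $I$. Of the two halves of a dyadic subinterval of $[0,1]$, call the one with smaller $\tau$ \emph{light}, taking the left one if they are equal. Let $\mathcal L$ be the family of light intervals with $\tau\ge1$. We set
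\[
Z=\bigcup_{I\in\mathcal L}Z_I,\qquad\varphi(c)=\begin{cases}m&\text{if }c\in Z,\\1&\text{otherwise.}\end{cases}
\]
The members of $\mathcal L$ correspond to the branching nodes in the tree of dyadic intervals with $\tau\ge1$. There are at most $|T|\le m^2$ of them, and their depth is polynomial in the input length. Hence the bonuses can be computed in polynomial time.

\medskip
\noindent\textbf{Lottery Bonuses.} This method is randomized and makes no assumption on the distributions. It needs an enumeration of the colleges with the following property.

\begin{definition}
An enumeration $c_1,\dots,c_m$ has \textbf{width $K$}, where $K\ge2$, if for each student $s$ there is a partition of $[0,1]$ into consecutive, possibly empty, intervals $W_1,\dots,W_m$ with the following property. For every set $J$ of consecutive indices and every nonempty $A\subseteq M$, at most $K$ colleges $c_j$ with $j\notin J$ have a cell in $A$ that meets $W_J=\bigcup_{i\in J}W_i$.
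\end{definition}

Build a balanced binary tree on the indices, and call the index sets of its nodes \emph{blocks}. Each index lies in at most $H=\lceil\log m\rceil+1$ blocks. Put $\kappa=K\rho H$, and let $\lambda$ be the least integer with $\lambda\ge3$ and $\lambda\ge24\kappa\ln^2\lambda$. Then $\lambda=O(\kappa\ln^2\kappa)$. Give the blocks independent nonnegative integer \emph{ranks} with
\[
\Pr[\text{rank}\ge i]=\delta2^{-i}\quad(i\ge1),\qquad\delta=\frac1{\rho H\ln\lambda}.
\]
The \emph{level} of a college is the largest rank of a block containing its index. A college of level $i$ receives the bonus $\varphi=\lambda^{i(i+2)}$. With these bonuses, HBPF takes an expected polynomial number of arithmetic operations.

\section{Properties of Methods}\label{sec:prop}
\subsection{Probability of Stability}
The first lemma reduces the analysis to a statement about a single student. It extends the argument given for HERF by \citet{zy}.

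\begin{lemma}\label{lem:bonus}
Let $\theta_s=\min\{1,\ \min_{A\ne\emptyset}\max_{c\in A}\varphi(c)p_s(c\mid A)\}$. Then $\theta_s\ge1/m$, and for any college preferences the output $\pi$ of HBPF satisfies
\[
\ProS(\pi)\ge\prod_{s\in N}\theta_s\prod_{c\in M}\varphi(c)^{-x_c}.
\]
\end{lemma}
\begin{proof}
The first claim holds because $\varphi\ge1$ and the numbers $p_s(c\mid A)$ sum to one. Let $A_s$ be the set of colleges that never rejected $s$. Every other college ends full of students it prefers to $s$. So an unmatched student is in no block, and neither is a matched student with $\pi(s)=\Top_s(A_s,w_s)$. By the construction of her list, this event has probability at least $\theta_s/\varphi(\pi(s))$. The events are independent, and each $c$ is assigned at most $x_c$ times.
\end{proof}

For cut bonuses, the main step is to show that the cuts are small. We use the crossing lemma~\citep{acns,leighton} in the following form~\citep{az}: a straight-line drawing of a simple graph with $V$ vertices in general position and $E\ge4V$ edges has at least $E^3/(64V^2)$ pairs of crossing edges.

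\begin{lemma}\label{lem:cuts}
If finitely many intervals have disjoint interiors, then their values $\nu(I)$ sum to at most $7S^{4/3}/r$.
\end{lemma}
\begin{proof}
By the max-flow min-cut theorem and integrality, each interval $I$ has $\nu(I)$ routes that together use each node $(c,j)$ at most $x_c$ times. Let $P$ be the total number of these routes.

We first remove degeneracies. Regard each value function as a line $b+\sigma w$. Add tiny constants that follow the tie-breaking order, so that at each of the finitely many grid points, beating means having a strictly larger value. Then replace the line of $c$ by $x_c$ much smaller generic perturbations of it, and give distinct copies to the routes through each node. We now have $S$ lines. No two agree at a grid point, and no three of the points $(\sigma,b)$ are collinear. Within one interval, no two routes use the same line in the same layer.

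Consider a route with lines $\ell_0,\dots,\ell_r$. The difference $\ell_j-\ell_{j-1}$ is increasing and vanishes at some $\eta_j\in(w_{j-1},w_j)$. Join the points $(\sigma,b)$ of consecutive lines. The $j$th edge has slope $-\eta_j$, so we obtain a concave polygonal curve $\Gamma$. Put
\[
h_\Gamma(w)=\max_j\ell_j(w)=\max_{(\sigma,b)\in\Gamma}(b+\sigma w).
\]
For $w\in(w_{j-1},w_j)$, only $\ell_{j-1}$ and $\ell_j$ can attain the first maximum. An edge determines its $\eta_j$, hence its interval and step, and hence its route. So the curves together form a simple graph with $S$ vertices and $Pr$ edges.

We now count crossings. Suppose $\Gamma$ and $\Gamma'$ cross at a point $X_1$ with slopes $-\eta_1$ and $-\eta_1'$, and again at a point $X_2$ further right with slopes $-\eta_2$ and $-\eta_2'$. If the chord $X_1X_2$ has slope $-\zeta$, concavity gives
\begin{equation}\label{eq:chord}
\max\{\eta_1,\eta_1'\}\le\zeta\le\min\{\eta_2,\eta_2'\}.
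\end{equation}
In particular, $\zeta$ is interior to the intervals of both routes. Hence routes of different intervals cross at most once.

Next, take a crossing $(\sigma,b)$ of two routes of the same interval, with slopes $-\eta$ and $-\eta'$. Since $\eta\ne\eta'$ and the crossing is interior to an edge of $\Gamma'$, we have $h_\Gamma(\eta)=b+\sigma\eta<h_{\Gamma'}(\eta)$. Symmetrically, $h_{\Gamma'}(\eta')<h_\Gamma(\eta')$. Let $w$ be the smallest zero of $h_\Gamma-h_{\Gamma'}$ strictly between $\eta$ and $\eta'$. Just to the left of $w$, the two functions follow two different lines, and these lines meet at $w$. Charge the crossing to this pair of lines.

The pair determines $w$, and therefore the interval and the step. Each of the two lines attains the maximum at $w$ in at most two routes of that interval, one for each adjacent layer. So at most four pairs of routes charge it. By~\eqref{eq:chord}, different crossings of the same two routes give different values of $w$. The total number of crossings is thus at most $4\binom S2+\binom P2\le2S^2+P^2/2$.

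If $Pr<4S$, the claim is immediate. Otherwise the crossing lemma gives $(Pr)^3\le128S^4+32S^2P^2$, so $(Pr)^3\le256S^4$ or $(Pr)^3\le64S^2P^2$. In the first case, $P\le7S^{4/3}/r$. In the second, $P\le64S^2/r^3\le4S^{4/3}/r$, because $r\ge4S^{1/3}$.
\end{proof}

\begin{theorem}\label{thm:cut}
In every market with two public features and $\beta$-regular weight distributions, HBPF with cut bonuses returns a matching with
\[
\ProS\ge\left(\frac{\beta}{1000\,\rho\,S^{1/3}\log^2m}\right)^n .
\]
\end{theorem}
\begin{proof}
A light interval has at most half the $\tau$-value of its parent. Hence a nested sequence in $\mathcal L$ has at most $2\log m$ members. Grouping the intervals by their number of ancestors in $\mathcal L$ splits $\mathcal L$ into at most $2\log m$ families, each with disjoint interiors. By Lemma~\ref{lem:cuts},
\[
\sum_{c\in Z}x_c\le\frac{14S^{4/3}\log m}{r}\le\frac{3.5\,n}{\log m},\qquad\text{so}\qquad\prod_c\varphi(c)^{x_c}\le2^{3.5n}\le12^n .
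\]

We claim that $\theta_s\ge\beta/(16r)$ for every $s$. Fix a nonempty $A$, and let $\mu_s\ge\beta\cdot\mathsf{Unif}(I_0)$. If $I_0$ is a point, some cell has probability at least $\beta$. Otherwise $I_0$ contains a dyadic interval of length at least $|I_0|/4$, whose light half $I$ satisfies $\mu_s\ge\frac\beta8\mathsf{Unif}(I)$. If $\tau(I)=0$, one cell contains the interior of $I$, and the claim holds.

Suppose then that $I\in\mathcal L$, and put $d=|I|/r$. If the claim fails for $A$, then every cell in $A$ meets $I$ in length less than $d/2$, and every cell of a college in $Z$ meets $I$ in length less than $d/(2m)$. The latter cells cover less than $d/2$ of $I$ in total. So $A'=A\setminus Z$ is nonempty, and every cell in $A'$ meets $I$ in length less than $d$. No such cell contains two grid points of $I$. The nodes $(\Top_s(A',w_j),j)$ therefore form a route that avoids $Z_I$, contradicting the choice of $Z_I$.

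Lemma~\ref{lem:bonus} now gives $\ProS\ge(\beta/(192r))^n$, and $r\le5\rho S^{1/3}\log^2m$.
\end{proof}

We turn to lottery bonuses, and first show that suitable enumerations exist.

\begin{lemma}\label{lem:width}
The order of a common frontier has width $2$. With public features, an enumeration of width $3\sqrt m$ can be computed from the utilities in polynomial time.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_k$ be a chain. The set on which $e_{i+1}$ beats $e_i$ is an initial or final segment that contains cell $i+1$ and misses cell $i$. It is therefore the union of the cells $i+1,\dots,k$. Thus at every weight $w$ the ranking of the chain is single-peaked, with its peak at the member whose cell contains $w$.

For a common frontier, let $W_j$ be the cell of $c_j$ in $M$. On $W_J$ the peak lies in $J$. A best member of $A$ outside $J$ must then be the nearest member of $A$ to the left or to the right of $J$, so the width is $2$.

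For public features, repeatedly remove a chain with more than $\sqrt m$ members until there is none. At most $\sqrt m$ chains are removed. A sequence is a chain exactly when the sets $B_i=\{w:e_{i+1}\text{ beats }e_i\}$ satisfy $[0,1]\supsetneq B_1\supsetneq\dots\supsetneq B_{k-1}\ni1$, so a largest chain can be found by dynamic programming over consecutive pairs. Give each removed college an \emph{anchor} in its cell within its own chain, and give the leftover colleges the anchor $0$. Enumerate the colleges so that the anchors satisfy $a_1\le\dots\le a_m$. Put $W_1=[0,a_2)$, $W_j=[a_j,a_{j+1})$ for $1<j<m$, and $W_m=[a_m,1]$.

Fix $A$ and $J$, and let $w\in W_J$. The members of a removed chain that precede $J$ have anchors at most $w$, so they lie weakly to the left of the peak of that chain. Among those in $A$, only the last can be $\Top_s(A,w)$. The same holds on the right, so each removed chain contributes at most two colleges outside $J$. The leftover colleges with a nonempty cell in $A$ form a chain, so there are at most $\sqrt m$ of them. The total is at most $3\sqrt m$.
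\end{proof}

The set of colleges that reject a student depends on the lottery. For this reason, the next lemma treats all sets $A$ at once.

\begin{lemma}\label{lem:lucky}
With lottery bonuses built on an enumeration of width $K$, each student has $\theta_s\ge1/\lambda$ with probability at least $1-3/\lambda$.
\end{lemma}
\begin{proof}
Write $w_s=Q(\xi)$, where $Q$ is the nondecreasing quantile function of $\mu_s$ and $\xi$ is uniform on $(0,1)$. Replace all cells and all sets $W_J$ by their preimages under $Q$. They remain intervals, and probability becomes length.

For $i\ge0$, put $y_i=\lambda^{-i^2}$ and divide $(0,1)$ into $2/y_i$ open grid intervals of length $y_i/2$. For such an interval $G$, call a block $J$ \emph{large} if $|W_J\cap G|\ge(2K+1)y_{i+1}$. Call the pair $(i,G)$ \emph{good} if some large block is a singleton or has rank at least $i+1$.

Suppose no singleton is large, and let $k$ be the number of large blocks. They are internal nodes of the tree and are closed under taking ancestors. So there are $k+1$ maximal blocks that are not large, and these partition the indices. Hence $(k+1)(2K+1)y_{i+1}\ge y_i/2$. Since $4K+2\le6K$ and $\lambda\ge12K$, this gives $k\ge\lambda^{2i+1}/(12K)$. Largeness does not depend on the ranks, so the pair fails to be good with probability at most
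\[
\exp(-k\delta2^{-i-1})\le\exp\left(-\frac{\delta\lambda}{24K}\Big(\frac{\lambda^2}2\Big)^i\right)\le\lambda^{-3^i}\le\lambda^{-i^2-i-1}.
\]
Here we used $\delta\lambda/(24K)\ge\ln\lambda$. By the union bound, all pairs are good except with probability at most $\sum_{i\ge0}2\lambda^{-i-1}\le3/\lambda$.

Assume that all pairs are good, and fix any nonempty $A$. Let $i$ be the largest integer for which there is an interval of length at least $y_i$ on which the best member of $A$ always has level at least $i$. It exists because $i=0$ qualifies and the levels are finite. This interval contains a grid interval $G$ of length $y_i/2$. Let $J$ be a block that makes $(i,G)$ good, and put $U=W_J\cap G$.

If $J$ is a singleton, at most $K+1$ cells meet $U$, so one of them has length at least $y_{i+1}$. Otherwise, delete from $U$ the at most $K$ cells of colleges outside $J$. At most $K+1$ intervals remain, and on them the best college has level at least $i+1$. By the maximality of $i$, each is shorter than $y_{i+1}$. So one of the deleted cells has length at least $y_{i+1}$.

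In both cases the cell meets $G$, so its college $c$ has level at least $i$. Therefore $\varphi(c)p_s(c\mid A)\ge\lambda^{i(i+2)-(i+1)^2}=1/\lambda$.
\end{proof}

\begin{theorem}\label{thm:lottery}
Consider a two-feature market with an enumeration of width $K$ and arbitrary weight distributions. For every $t>1$, with probability at least $1-1/t$, HBPF with lottery bonuses returns a matching with $\ProS\ge(e^{-6t}/\lambda)^n$, where $\lambda=O(\kappa\ln^2\kappa)$ and $\kappa=K\rho(\lceil\log m\rceil+1)$.
\end{theorem}
\begin{proof}
Let $B$ be the number of students with $\theta_s<1/\lambda$. By Lemma~\ref{lem:bonus},
\[
-\ln\ProS\le n\ln\lambda+Y,\qquad Y=B\ln m+\sum_cx_c\ln\varphi(c)\ge0 .
\]
By Lemma~\ref{lem:lucky}, $\mathbb E[B\ln m]\le3n\ln m/\lambda\le n$. A college has level at least $i\ge1$ with probability at most $H\delta2^{-i}$, so
\[
\mathbb E\ln\varphi(c)\le H\delta\ln\lambda\sum_{i\ge1}(2i+1)2^{-i}=\frac5\rho .
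\]
Thus $\mathbb E[Y]\le n+5S/\rho\le6n$, and Markov's inequality completes the proof.
\end{proof}

We can now state the answer to our question. The \emph{guaranteed $\ProS$} of a class of markets is the infimum of $\max_\pi\ProS(\pi)$ over its members with $n$ students.

\begin{corollary}\label{cor:main}
Fix $\rho_0\ge1$ and $\beta\in(0,1]$. Among two-feature markets with at most $\rho_0n$ seats, the guaranteed $\ProS$ is
\begin{enumerate}
\item $n^{-(1+o(1))n}$ without further assumptions;
\item $n^{-(1/3+o(1))n}$ with public features and $\beta$-regular distributions;
\item between $n^{-(1/2+o(1))n}$ and $n^{-(1/3+o(1))n}$ with public features and arbitrary distributions;
\item $(\log n)^{-(1+o(1))n}$ with a common frontier and arbitrary distributions.
\end{enumerate}
HBPF attains the lower bounds, deterministically in the first two cases and with probability $1-o(1)$ in the last two.
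\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:private}--\ref{thm:frontier}. For the lower bounds, note that $m\le S\le\rho_0n$. The first follows from Lemma~\ref{lem:bonus} with $\varphi\equiv1$, and the second from Theorem~\ref{thm:cut}. The others follow from Lemma~\ref{lem:width} and Theorem~\ref{thm:lottery} with $t=\sqrt{\ln\ln n}$.
\end{proof}

Since the optimal $\ProS$ is at most one, each lower bound is also an approximation ratio on its class. The upper bounds concern $\ProS$ itself, and we do not claim that these ratios are optimal.

\subsection{Incentive Compatibility}
\begin{theorem}\label{thm:ic}
HBPF is IC-C for any bonuses that do not depend on the reports. In particular, this holds for cut bonuses and for every outcome of the lottery.
\end{theorem}
\begin{proof}
A report of $s$ affects only her own list. Student-proposing DA is strategy-proof with respect to the submitted lists~\citep{df,roth}, so no report gives her a college that precedes $\pi(s)$ on her truthful list. If she is unmatched when truthful, she therefore stays unmatched. Otherwise she can only obtain a college in the set $A_s$ of those that did not reject her. Since $\varphi(\pi(s))p_s(\pi(s)\mid A_s)\ge1/m$, the college $\pi(s)$ is best in $A_s$ with positive probability. No member of $A_s$ is then certainly better.
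\end{proof}

\section{Additional Issues}\label{sec:add}
\subsection{Approaching IC-R}
\citet{zy} show that IC-R rules out any positive approximation ratio in general two-feature markets. Our rates remain attainable arbitrarily close to IC-R. For $0<\gamma\le1/2$, \emph{trimmed HBPF} first replaces each reported distribution, with quantile function $Q$, by the law of $Q(\xi)$ for $\xi$ uniform on $(\frac12-\gamma,\frac12+\gamma)$.

\begin{proposition}\label{prop:trim}
Under trimmed HBPF, no misreport gives a college that is better with probability above $\frac12+\gamma$. The guarantee of Theorem~\ref{thm:lottery} holds with an extra factor $(2\gamma)^n$. For log-concave densities, so does that of Theorem~\ref{thm:cut} with $\beta=1/4$.
\end{proposition}
\begin{proof}
As in Theorem~\ref{thm:ic}, only a matched student can gain, and she can only obtain some $c\in A_s$. Moreover, $\pi(s)=\Top_s(A_s,Q(\xi_0))$ for some $\xi_0$ within $\gamma$ of $\frac12$. The set of $\xi\in(0,1)$ at which $c$ is strictly better is an initial or final segment that misses $\xi_0$, so its length is at most $\frac12+\gamma$. Each true distribution is at least $2\gamma$ times its trimmed version, which gives the factor $(2\gamma)^n$. Finally, a log-concave density remains log-concave when restricted to an interval.
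\end{proof}

With $\gamma=1/\ln\ln n$, the probability of gaining by a misreport is at most $\frac12+o(1)$, and the rates of these guarantees, in the form stated in Corollary~\ref{cor:main}, are unchanged.

\subsection{Many Spare Seats}
Some dependence on $\rho$ is necessary. Take the line market with uniform weights, and give each of its $m$ colleges $n$ seats. A matching is then stable only if everyone receives her favorite college. Hence every matching has $\ProS\le m^{-n}=\rho^{-n}$. For a common frontier, the dependence on $\rho$ in Theorem~\ref{thm:lottery} is therefore optimal up to logarithmic factors per student.

\section{Conclusion and Future Work}\label{sec:conc}
We have shown that, with two features and $O(n)$ seats, the guaranteed probability of stability depends strongly on whether students agree about the features. The factor per student rises from about $1/n$ to about $n^{-1/3}$ for public features with regular weights, and to about $1/\log n$ on a common frontier. DA with common bonuses attains these rates and is IC-C.

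Several questions remain. We have not determined the exponent for public features with arbitrary distributions. Our cuts are built on evenly spaced grids, and we do not know whether one small random set of colleges can serve an arbitrary distribution at the rate $n^{-1/3}$. Our proofs also use the fact that cells are intervals, so three or more public features will need a different argument. Finally, Proposition~\ref{prop:det} concerns only GDA, and it leaves open whether some other deterministic IC-C algorithm can match the lottery on a common frontier.

\begin{thebibliography}{99}
\bibitem[Aigner and Ziegler(2018)]{az} M.~Aigner and G.~M. Ziegler. \emph{Proofs from THE BOOK}. Springer, 6th edition, 2018.
\bibitem[Ajtai et~al.(1982)]{acns} M.~Ajtai, V.~Chv\'atal, M.~M. Newborn, and E.~Szemer\'edi. Crossing-free subgraphs. \emph{Annals of Discrete Mathematics}, 12:9--12, 1982.
\bibitem[Aziz et~al.(2020)]{aziz20} H.~Aziz, P.~Bir\'o, S.~Gaspers, R.~de~Haan, N.~Mattei, and B.~Rastegari. Stable matching with uncertain linear preferences. \emph{Algorithmica}, 82(5):1410--1433, 2020.
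\bibitem[Aziz et~al.(2022)]{aziz22} H.~Aziz, P.~Bir\'o, T.~Fleiner, S.~Gaspers, R.~de~Haan, N.~Mattei, and B.~Rastegari. Stable matching with uncertain pairwise preferences. \emph{Theoretical Computer Science}, 909:1--11, 2022.
\bibitem[Bhatnagar et~al.(2008)]{bgr} N.~Bhatnagar, S.~Greenberg, and D.~Randall. Sampling stable marriages: why spouse-swapping won't work. In \emph{Proceedings of SODA}, 2008.
\bibitem[Black(1948)]{black} D.~Black. On the rationale of group decision-making. \emph{Journal of Political Economy}, 56(1):23--34, 1948.
\bibitem[Broder(1997)]{broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem[Dey(1998)]{dey} T.~K. Dey. Improved bounds for planar $k$-sets and related problems. \emph{Discrete \& Computational Geometry}, 19(3):373--382, 1998.
\bibitem[Dubins and Freedman(1981)]{df} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88(7):485--494, 1981.
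\bibitem[Gale and Shapley(1962)]{gs} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.
\bibitem[Knuth(1998)]{knuth} D.~E. Knuth. \emph{The Art of Computer Programming}, volume~3. Addison-Wesley, 2nd edition, 1998.
\bibitem[Leighton(1983)]{leighton} F.~T. Leighton. \emph{Complexity Issues in VLSI}. MIT Press, 1983.
\bibitem[Paterson et~al.(2009)]{overhang} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick. Maximum overhang. \emph{American Mathematical Monthly}, 116(9):763--787, 2009.
\bibitem[Ronen et~al.(2026)]{rrk} A.~Ronen, S.~S. Ravi, and S.~Kraus. Robustness of stable matchings when attributes and salience determine preferences. arXiv:2602.04115, 2026.
\bibitem[Roth(1982)]{roth} A.~E. Roth. The economics of matching: stability and incentives. \emph{Mathematics of Operations Research}, 7(4):617--628, 1982.
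\bibitem[Sleator and Tarjan(1983)]{st} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.
\bibitem[Zhang and Yokoo(2026)]{zy} Y.~Zhang and M.~Yokoo. Feature-based uncertainty model for school choice. arXiv:2602.12615, 2026.
\end{thebibliography}

\end{document}
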